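# An elementary proof of strong consistency in the estimation of the essential supremum of a regression function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kohler, Krzyżak and Walk showed that a kernel regression estimate, maximized over the points with enough data nearby, converges almost surely to the essential supremum of the regression function. Their theorem allows every design distribution and every essentially bounded regression function, provided $\mathbf E(|Y|\log_+|Y|)<\infty$. We give a short proof of the full theorem. It works directly with the finitely many design points, and it uses neither empirical process inequalities nor the differentiation of measures.

*AMS classification:* Primary 62G08; secondary 62G20.

*Key words and phrases:* Covering lemma, essential supremum, kernel estimate, strong consistency.

## 1 Introduction

Consider a sample $(X_1,Y_1),\dots,(X_n,Y_n)$ of independent copies of a random vector $(X,Y)$ in $\mathbb R^d\times\mathbb R$ with integrable $Y$. Write $\mu$ for the law of $X$ and $m(x)=\mathbf E\{Y|X=x\}$ for the regression function. The task is to estimate

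$$M:=\operatorname{ess\,sup}(m)=\inf\{t\in\mathbb R:\ \mu(\{m>t\})=0\}$$

and to find a point at which $m$ is close to $M$.

If $m$ is continuous, one can maximize a uniformly consistent regression estimate, as in Devroye (1978). Under smoothness assumptions, Jiang (2019) obtained rates for the maximizing point, and Reeve and Kabán (2019) obtained rates for the value $M$. Kohler, Krzyżak and Walk (2010) estimated $M$ consistently with no continuity of $m$ and no condition on $\mu$. Their result is Theorem 1 below.

Their proof, the only one we know, compares the kernel estimate with a quotient of two expectations. The comparison needs three uniform exponential inequalities, which come from the Vapnik–Chervonenkis inequality, Theorem 9.1 of Györfi et al. (2002) and a covering number bound for translated kernels. The quotient is then analyzed with two almost-everywhere results from the differentiation theory of general measures (Lemmas 24.6 and 24.8 of the same book).

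We use none of these results. We compare the estimate with the one computed from the noise-free responses $m(X_i)$. The two have the same denominator, and the noise-free estimate never exceeds $M$ where that denominator is positive. The upper bound therefore reduces to one application of Hoeffding's inequality. For the lower bound, one good point for each $n$ is enough, and a greedy selection from finitely many balls finds it among $X_1,\dots,X_n$. A single inequality, (8) below, shows both that this point has enough data nearby and that the noise-free estimate is large there.

This use of a covering argument on the sample is the main new step. The individual devices are known:

- The treatment of large values of $Y$ is taken from Kohler, Krzyżak and Walk (2010).
- Conditioning on the design and counting neighborhoods is standard for nearest neighbor estimates; see Jiang (2019). Reeve and Kabán (2019) also exploit that local averages of $m$ cannot exceed its supremum.
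- Writing a kernel as a mixture of indicators of balls follows Greblicki, Krzyżak and Pawlak (1984). Bounding the mass of small balls by comparison with Lebesgue measure follows Devroye (1981).
- Lemma 1 is Schläfli's classical cell count (cf. Cover (1965)). Lemma 2 is the easy, finite case of the covering argument of Besicovitch (1945) (cf. Aldaz (2018)). We prove both.

Beyond basic measure theory, we quote only Hoeffding's inequality and the strong law of large numbers.

### 1.1 Notation

For $\rho\ge0$, $S_\rho(x)$ is the closed Euclidean ball with center $x$ and radius $\rho$, and $S_\rho=S_\rho(0)$. All balls are closed. Lebesgue measure $\lambda$ is normalized so that $\lambda(S_\rho)=\rho^d$. The empirical measure of $X_1,\dots,X_n$ is $\mu_n$, and $1_A$ is the indicator of $A$. We put $g^+=\max\{g,0\}$, $g^-=\max\{-g,0\}$ and $\log_+z=\log\max\{z,1\}$.

### 1.2 Outline

Section 2 recalls the estimates, Section 3 states the theorem, and Section 4 contains the proof.

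## 2 Definition of the estimate

Take bandwidths $h_n>0$, a kernel $K:\mathbb R^d\to\mathbb R_+$, and constants $c_1,r>0$ with $K\ge c_1 1_{S_r}$. For $n\ge2$, with $0/0=0$, set

$$m_n(x)=\frac{\sum_{i=1}^nY_i\,K\big(\frac{x-X_i}{h_n}\big)}{\sum_{i=1}^nK\big(\frac{x-X_i}{h_n}\big)},\qquad G_n=\Big\{x\in\mathbb R^d:\ \mu_n(S_{rh_n}(x))\ge\frac1{\log n}\Big\}.$$

The estimate of $M$ is

$$\hat M_n=\sup_{x\in G_n}m_n(x)\qquad(\sup\emptyset=-\infty).$$

The estimate of a maximizing point is any $\hat X_n\in G_n$ with

$$m_n(\hat X_n)\ge\hat M_n-\epsilon_n,$$

where $0\le\epsilon_n\to0$. This covers both exact and approximate maximizers. If $G_n$ is empty, $\hat X_n$ is arbitrary.

## 3 Main result

**Theorem 1** (Kohler, Krzyżak and Walk (2010)). *Suppose that $(X,Y),(X_1,Y_1),\dots$ are independent and identically distributed in $\mathbb R^d\times\mathbb R$, that $|m|\le c$ holds $\mu$-almost everywhere for some constant $c$, and that*

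$$\mathbf E(|Y|\log_+|Y|)<\infty.\tag{1}$$

*Let $K(v)=\tilde K(\|v\|^2)$, where $\tilde K:\mathbb R_+\to\mathbb R_+$ is nonincreasing and left-continuous with*

$$\tilde K(+0)>0\quad\text{and}\quad s^d\tilde K(s^2)\to0\quad(s\to\infty),\tag{2}$$

*and let*

$$h_n\to0\quad\text{and}\quad\log(n)\,h_n^d\to\infty\quad(n\to\infty).\tag{3}$$

**a)** *Then $\hat M_n\to M$ a.s.*

**b)** *If moreover $m$ is uniformly continuous and $K$ is compactly supported, then $m(\hat X_n)\to M$ a.s.*

**Remark 1.** The point that gives the lower bound in our proof is a design point. The same proof therefore applies with $G_n\cap\{X_1,\dots,X_n\}$ in place of $G_n$. The resulting estimates need only $O(n^2)$ distance and kernel evaluations in any dimension, and a) still holds without continuity of $m$.

**Remark 2.** The exceptional null sets in the proof do not depend on $(h_n)$. Hence Theorem 1 also holds for data-dependent bandwidths that satisfy (3) almost surely.

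## 4 Proofs

We begin with two facts about finitely many points in $\mathbb R^d$.

**Lemma 1.** *Let $z_1,\dots,z_n\in\mathbb R^d$. As $S$ runs through all balls, at most $(n+1)^{d+1}$ different sets $\{i:z_i\in S\}$ occur.*

**Proof.** We have $z_i\in S_\rho(x)$ if and only if the affine function $\ell_i(x,s)=\|z_i\|^2-2\langle x,z_i\rangle+s$ is nonpositive at $(x,\|x\|^2-\rho^2)\in\mathbb R^{d+1}$. So it suffices to show that $n$ affine functions on a $k$-dimensional affine space yield at most $(n+1)^k$ sets $\{i:\ell_i(w)\le0\}$.

This is clear if $n=0$ or $k=0$, and we use induction on $n$. The points $w$ that yield the same set for $\ell_1,\dots,\ell_{n-1}$ form a convex cell, and there are at most $n^k$ cells. If $\ell_n$ splits a cell in two, then $\{\ell_n=0\}$ is a hyperplane that meets this cell. By the induction hypothesis on the hyperplane, at most $n^{k-1}$ cells meet it. Finally, $n^k+n^{k-1}\le(n+1)^k$. $\square$

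**Lemma 2.** *Let $\alpha,\beta$ be finite Borel measures on $\mathbb R^d$, and let $F$ be a finite set with $\alpha(F)>3^d\beta(\mathbb R^d)$. Then some $x\in F$ satisfies*

$$\alpha(S_\rho(x))>\beta(S_\rho(x))\quad\text{for all }\rho\ge0.$$

**Proof.** Otherwise each $x\in F$ is the center of a ball $B_x$ with $\alpha(B_x)\le\beta(B_x)$. Go through these balls in order of decreasing radius, and keep a ball if its center lies in no ball kept before. The kept balls cover $F$, and the distance between the centers of any two of them exceeds both radii.

If $z$ lies in two kept balls $B_x$ and $B_y$, then $\|x-y\|>\max\{\|x-z\|,\|y-z\|\}$. Thus $x-z$ and $y-z$ are nonzero and enclose an angle greater than $60^\circ$, so the unit vectors in these directions are at distance greater than 1. There can be at most $3^d$ unit vectors with pairwise distances greater than 1, since the balls of radius $1/2$ around them are disjoint subsets of $S_{3/2}$. Hence no point lies in more than $3^d$ kept balls. Summing over the kept balls gives the contradiction

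$$\alpha(F)\le\sum\alpha(B_x)\le\sum\beta(B_x)\le3^d\beta(\mathbb R^d).\qquad\square$$

We use the inequality of Hoeffding (1963) in the following form. If $T$ is a sum of at most $n$ independent centered random variables, each with values in an interval of length $b$, then $\mathbf P\{|T|>s\}\le2\exp(-2s^2/(nb^2))$ for all $s>0$.

**Proof of Theorem 1. a)** After removing a null set, we have $|m(X_i)|\le c$ and $m(X_i)\le M$ for all $i$. Define the noise-free estimate

$$\bar m_n(x)=\frac{\sum_{i=1}^nm(X_i)\,K\big(\frac{x-X_i}{h_n}\big)}{\sum_{i=1}^nK\big(\frac{x-X_i}{h_n}\big)}.$$

For $0<u\le K(0)$, the assumptions on $\tilde K$ imply that $\{K\ge u\}$ is a ball $S_{R(u)}$. Therefore

$$K\Big(\frac{x-z}{h_n}\Big)=\int_0^{K(0)}1_{S_{R(u)h_n}(x)}(z)\,du,\qquad\text{where }R(u)\ge r\text{ for }u\le c_1.\tag{4}$$

*First step: the noise and the upper bound.* We show that

$$\Delta_n:=\max_{S\text{ ball}}\Big|\frac1n\sum_{i=1}^n(Y_i-m(X_i))\,1_S(X_i)\Big|\quad\text{satisfies}\quad\log(n)\,\Delta_n\to0\quad a.s.\tag{5}$$

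The maximum is measurable, because balls with rational center and radius suffice.

Put $Y_{i,n}=Y_i1_{\{|Y_i|\le n^{1/4}\}}$, and define $\Delta_n'$ like $\Delta_n$, with $Y_{i,n}-\mathbf E\{Y_{i,n}|X_i\}$ in place of $Y_i-m(X_i)$. Given $X_1,\dots,X_n$, these variables are independent and centered, and each lies in an interval of length $2n^{1/4}$. Applying Hoeffding's inequality conditionally to each index set in Lemma 1, we obtain

$$\mathbf P\{\Delta_n'>n^{-1/8}\}\le2(n+1)^{d+1}\exp(-n^{1/4}/2).$$

By the Borel–Cantelli lemma, $\log(n)\,\Delta_n'\to0$ a.s.

Fix $L\in\mathbb N$ and put $V_i=|Y_i|\log_+|Y_i|\cdot1_{\{|Y_i|>L\}}$. For $n\ge L^4$ we have $\log(n)\,|Y_i-Y_{i,n}|\le4V_i$. The strong law of large numbers then gives

$$\log(n)\,\Delta_n\le\log(n)\,\Delta_n'+\frac4n\sum_{i=1}^n\big(V_i+\mathbf E\{V_i|X_i\}\big)\to8\,\mathbf EV_1\quad a.s.$$

By (1), $\mathbf EV_1\to0$ as $L\to\infty$, which proves (5).

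For $x\in G_n$, the common denominator of $m_n(x)$ and $\bar m_n(x)$ is at least $c_1n/\log n$. By (4), their numerators differ by at most $K(0)\,n\Delta_n$. Hence

$$|m_n(x)-\bar m_n(x)|\le e_n:=\frac{K(0)}{c_1}\log(n)\,\Delta_n\quad\text{for all }x\in G_n,\tag{6}$$

and $e_n\to0$ a.s. Since $\bar m_n\le M$ on $G_n$, it follows that $\limsup_n\hat M_n\le M$ a.s.

*Second step: the lower bound.* Fix $t<M$ and put $g=m-t$ and $C=c+|t|$, so that $|g(X_i)|\le C$. Since $\mu(\{g>0\})>0$, inner regularity provides a compact set $A\subseteq\{g>0\}$ with $\mu(A)>0$. In particular, $\int_Ag^+d\mu>0$.

As $\delta\downarrow0$, the compact set $U=\{z:\operatorname{dist}(z,A)\le\delta\}$ decreases to $A$, so $\int_Ug^-d\mu\to\int_Ag^-d\mu=0$. We can therefore fix first $\delta>0$ and then $\eta>0$ such that

$$\int_Ag^+d\mu>3^d\Big(\int_Ug^-d\mu+\eta\,\lambda(U)\Big).\tag{7}$$

By the strong law of large numbers, almost surely (7) holds with $\mu_n$ in place of $\mu$ for all large $n$. For these $n$, apply Lemma 2 to

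$$F=A\cap\{X_1,\dots,X_n\},\qquad\alpha(B)=\int_Bg^+d\mu_n,\qquad\beta(B)=\int_{B\cap U}g^-d\mu_n+\eta\,\lambda(B\cap U).$$

Let $x_n\in F$ be the resulting point. Since $S_\delta(x_n)\subseteq U$, it satisfies

$$\int_{S_\rho(x_n)}g\,d\mu_n>\eta\,\rho^d\quad\text{for all }0\le\rho\le\delta.\tag{8}$$

Now let $n$ be so large that $rh_n\le\delta$. Taking $\rho=rh_n$ in (8) gives $C\mu_n(S_{rh_n}(x_n))>\eta r^dh_n^d$. By (3), this means that $x_n\in G_n$ for large $n$.

Next we use (4) inside $S_\delta(x_n)$ and the monotonicity of $\tilde K$ outside it:

$$\begin{aligned}
\int g(z)\,K\Big(\frac{x_n-z}{h_n}\Big)\mu_n(dz)
&\ge\int_0^{K(0)}\Big(\int_{S_{\min\{R(u)h_n,\,\delta\}}(x_n)}g\,d\mu_n\Big)du-C\tilde K(\delta^2/h_n^2)\\
&\ge c_1\eta\,r^dh_n^d-C\tilde K(\delta^2/h_n^2).
\end{aligned}$$

The second inequality holds because, by (8), the inner integral is always positive and exceeds $\eta r^dh_n^d$ for $u\le c_1$. By (2), $\tilde K(\delta^2/h_n^2)=o(h_n^d)$. So the left-hand side is positive for large $n$, which says that $\bar m_n(x_n)>t$.

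Together with (6), this gives $\hat M_n\ge t-e_n$ for all large $n$, almost surely. Taking $t=M-1/k$ for $k\in\mathbb N$ yields $\liminf_n\hat M_n\ge M$ a.s., which proves a).

**b)** Choose $a>0$ such that $K$ vanishes outside $S_a$. By the second step, almost surely $G_n\ne\emptyset$ for large $n$. Then $\hat X_n\in G_n$, and $\bar m_n(\hat X_n)$ is a convex combination of values $m(X_i)$ with $\|X_i-\hat X_n\|\le ah_n$. By (6) and the definition of $\hat X_n$,

$$|m(\hat X_n)-\hat M_n|\le\sup_{\|x-z\|\le ah_n}|m(x)-m(z)|+e_n+\epsilon_n.$$

Since $m$ is uniformly continuous, the right-hand side tends to zero almost surely, and b) follows from a). $\square$
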